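# A local alternative theorem for weak quasi-$P_*$ projection equations on product sets, with applications to generalized complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Sun proved that a strictly feasible generalized complementarity problem with continuous data is solvable if $f$ is a quasi-$P_*$-map with respect to $g$, and $g$ is injective and proper. We replace injectivity and properness by a local condition: at each point of the orthant, $g$ is open at some preimage or has nonzero degree on some bounded open set. For $g(x)=x$, it suffices that each $f_i$ be continuous in $x_i$ alone. Both results follow from an alternative theorem for projection equations on products of closed convex sets. That theorem assumes a weak form of the quasi-$P_*$ property and no continuity.

*Keywords:* Nonlinear projection equations; Generalized complementarity problems; Quasi-$P_*$-maps; Exceptional families; Stable values

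## 1. Introduction

Given a closed convex set $K\subset R^n$, a nonempty set $X$ and maps $f,g,h:X\to R^n$, the nonlinear projection equation (NPE) asks for $x\in X$ with

$$h(x)=\Pi_K(g(x)-f(x)),\tag{1}$$

where $\Pi_K$ is the Euclidean projection. In terms of $F=f-g+h$, this is the generalized variational inequality

$$h(x)\in K,\qquad F(x)^{\mathrm T}(w-h(x))\ge0\quad\text{for all }w\in K.\tag{2}$$

If $h=g$ and $K$ is a cone with dual cone $K^*$, we obtain the generalized complementarity problem (GCP)

$$g(x)\in K,\qquad f(x)\in K^*,\qquad f(x)^{\mathrm T}g(x)=0.\tag{3}$$

The nonlinear complementarity problem (NCP) is the case $K=R^n_+$, $g(x)=x$.

Strict feasibility implies solvability of NCP for continuous maps that are pseudo-monotone [11], quasi-monotone [7], $P_*$ [17] or quasi-$P_*$ [18]. Zhao and Sun [19, Theorems 3.1 and 3.2] proved the quasi-$P_*$ result for GCP on $R^n_+$. They assume that $f,g:R^n\to R^n$ are continuous, and that $g$ is injective and proper with respect to $R^n_+$. Their proof rests on an alternative theorem: an unsolvable problem has an exceptional family of points tending to infinity. Injectivity supplies the nonzero degree needed for this alternative, and properness is used to exclude the family.

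Other existence results for (2) and (3) also impose global conditions. The degree-theoretic approach goes back to Pang and Yao [15]. The alternatives in [10] and [19, Theorem 2.2] need no injectivity, but their exceptional families must then be excluded by other means, such as the conditions on leading terms in [12]. For polynomial data, [16, Proposition 4.9] assumes that one of the two maps is injective. Amini-Harandi and László [1] allow noninjective $g$, but their hypotheses make $f(x)$ a continuous function of $g(x)$ in finite dimensions.

Continuity can be greatly relaxed for quasi-monotone maps. Aussel and Hadjisavvas [2] need only the upper sign continuity of [6], because an argument of Minty type [13] is available. We know of no earlier result of this kind for quasi-$P_*$-maps.

In this paper we prove an alternative theorem whose exceptional family shrinks to a point. It applies when $K$ is a product of closed convex sets and $F$ is a *weak quasi-$P_*$-map* with respect to $h$. This class strictly contains the quasi-$P_*$-maps. For strictly feasible problems in this class we obtain the following results.

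* A GCP with continuous data is solvable if, for each $y\in K$, either $g$ is open at some preimage of $y$, or $\deg(g,\Omega,y)\ne0$ for some bounded open set $\Omega$ depending on $y$ (Theorem 3.2). The map $g$ need not be injective or proper, and its global degree may be zero.
* An NCP is solvable if each $f_i$ is continuous in $x_i$, however it depends on the other variables (Corollary 3.2).

Both come with an explicit bound on $g$ at a solution, and the first contains Theorems 3.1 and 3.2 of [19]. The local condition cannot be omitted at even one point (Example 3.2). Unlike the alternatives of [19], ours restricts the class of maps. Some restriction is necessary, since both results above fail for the $P(\tau,\alpha,\beta)$-maps of [19, Theorem 3.3] (Examples 3.1 and 3.3).

Several ingredients have precedents. Blockwise $P$-properties on product sets are standard [3]. Solving a problem on slices and locating a sign change is the idea behind nested binary search for fixed points; see, e.g., [4]. The passage from a Minty inequality to a solution follows [13, 6, 2]. Stable values are classical [9], and our coincidence formulation of them is a local version of Holsztyński's universal maps [8].

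Section 2 contains the alternative theorems, whose proofs use neither degree theory nor a fixed point theorem. Section 3 gives the existence results and the examples, and Section 4 concludes.

## 2. Local alternative theorems for NPE

Fix a decomposition $R^n=R^{n_1}\times\cdots\times R^{n_p}$, and write $w_i$ for the $i$th block of $w$. Throughout,

$$K=K_1\times\cdots\times K_p,$$

where each $K_i\subset R^{n_i}$ is nonempty, closed and convex. The GCP of [19] has $p=n$ and $K_i=R_+$. We write $t^{\pm}=\max\{\pm t,0\}$.

A *cell* is a product of nonempty compact convex sets $C_i\subset K_i$. A *block functional* is a function $\ell(w)=c^{\mathrm T}w_i$ of a single block. We put $D[\ell\le t]=\{w\in D:\ell(w)\le t\}$, and define $D[\ell\ge t]$ and $D[\ell=t]$ similarly. If $D$ is a cell and $\ell$ is a block functional, these sets are cells whenever they are nonempty.

For a closed convex set $D\subset K$, we say that $x$ *solves* $D$ if (2) holds with $D$ in place of $K$. Equivalently, $h(x)=\Pi_D(g(x)-f(x))$. If such an $x$ exists, $D$ is *solvable*. For $x,z\in X$ put

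$$a_i(x,z)=F_i(x)^{\mathrm T}(h_i(z)-h_i(x)),\qquad A(x,z)=\sum_{i=1}^p a_i(x,z).$$

On a product set, the inequality in (2) holds if and only if it holds in each block. In particular,

$$x\text{ solves a cell containing }h(z)\quad\Longrightarrow\quad a_i(x,z)\ge0\ \text{ for all }i.\tag{4}$$

**Definition 2.1.** $F$ is a *weak quasi-$P_*$-map* with respect to $h$ if for each $x\in h^{-1}(K)$ there is a number $\theta(x)\ge0$ with the following property. Whenever $z\in h^{-1}(K)$ satisfies $a_i(z,x)\ge0$ for all $i$ and $A(z,x)>0$, we have

$$\sum_i a_i(x,z)^+\le\theta(x)\sum_i a_i(x,z)^-.\tag{5}$$

In this notation, the quasi-$P_*$ property of [19, Definition 3.4], with constant $\kappa\ge0$, reads

$$A(x,z)>\kappa\sum_i\bigl(-a_i(z,x)-a_i(x,z)\bigr)^+\quad\Longrightarrow\quad A(z,x)\le0.$$

For $z$ as in Definition 2.1 it gives $A(x,z)\le\kappa\sum_i a_i(x,z)^-$, which is (5) with $\theta=1+\kappa$. Thus quasi-$P_*$-maps are weak quasi-$P_*$-maps. So are quasi-monotone maps, which form the case $\kappa=0$.

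The inclusion is strict. Definition 2.1 is preserved when each $F_i$ is multiplied by an arbitrary positive function $\rho_i(x)$: multiply $\theta(x)$ by $\max_i\rho_i(x)/\min_i\rho_i(x)$. Hence $F(x)=(1+x_2,1+x_1)$, a rescaled constant map, is weak quasi-$P_*$ on $R_+\times R_+$ with $h(x)=x$. The pair $x=(0,1)$, $z=(1,0)$ violates the quasi-$P_*$ condition for every $\kappa$.

In the next four lemmas, $F$ is a weak quasi-$P_*$-map with respect to $h$.

**Lemma 2.1.** *Let $D\subset K$ be closed and convex, and let $\ell$ be linear. If $x$ solves $D[\ell\le t]$ but not $D$, then $\ell(h(x))=t$ and*

$$F(x)^{\mathrm T}(w-h(x))>0\quad\text{for all }w\in D\text{ with }\ell(w)<t.$$

*The symmetric statement holds for $D[\ell\ge t]$.*

**Proof.** Choose $v\in D$ with $F(x)^{\mathrm T}(v-h(x))<0$. If $w\in D$ and $\ell(w)<t$, then $(1-\varepsilon)w+\varepsilon v\in D[\ell\le t]$ for small $\varepsilon\in(0,1)$. Therefore

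$$(1-\varepsilon)F(x)^{\mathrm T}(w-h(x))\ge-\varepsilon F(x)^{\mathrm T}(v-h(x))>0.$$

This inequality fails for $w=h(x)$, so $\ell(h(x))=t$. □

**Lemma 2.2.** *Suppose that $x$ solves a cell containing $h(z)$, and $z$ solves a cell containing $h(x)$. Then $A(x,z)$ and $A(z,x)$ are not both positive.*

**Proof.** By (4), all the numbers $a_i(x,z)$ and $a_i(z,x)$ are nonnegative. If $A(z,x)>0$, then (5) applies and its right-hand side is zero. Hence $A(x,z)=0$. □

Call a cell *critical* if it is unsolvable and all its subcells of smaller dimension are solvable. Every unsolvable cell contains a critical one, namely an unsolvable subcell of least dimension. Every unsolvable subcell of a critical cell is again critical.

**Lemma 2.3.** *Let $C$ be a critical cell and $\ell$ a block functional. There is a unique number $\lambda=\lambda(C,\ell)\in\ell(C)$ such that, for all $t\in\ell(C)$:*

(a) *if $t<\lambda$, then $C[\ell\le t]$ is solvable and $C[\ell\ge t]$ is not;*

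(b) *if $t>\lambda$, then $C[\ell\ge t]$ is solvable and $C[\ell\le t]$ is not.*

*Moreover, $\lambda(C,-\ell)=-\lambda(C,\ell)$.*

**Proof.** The claim is trivial if $\ell$ is constant on $C$. Otherwise let $\ell(C)=[\alpha,\beta]$. Let $S^-$ and $S^+$ be the sets of $t\in[\alpha,\beta]$ for which $C[\ell\le t]$ and $C[\ell\ge t]$, respectively, are solvable.

For $t\in[\alpha,\beta]$, the cell $C[\ell=t]$ has smaller dimension than $C$, so some $x$ solves it. Suppose that $x$ solves neither $C[\ell\le t]$ nor $C[\ell\ge t]$. Then the affine function $w\mapsto F(x)^{\mathrm T}(w-h(x))$ is negative at a point of each of these sets. The segment joining the two points meets $C[\ell=t]$, which is a contradiction. Hence $S^-\cup S^+=[\alpha,\beta]$.

Next suppose that $s\in S^+$, $t\in S^-$ and $s<t$. Let $x$ solve $C[\ell\ge s]$ and let $z$ solve $C[\ell\le t]$. Neither solves $C$, so Lemma 2.1 gives $\ell(h(x))=s$ and $\ell(h(z))=t$. The same lemma then gives $A(x,z)>0$ and $A(z,x)>0$, contrary to Lemma 2.2. Thus $t\le s$ for all $t\in S^-$ and $s\in S^+$.

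Since $C$ is unsolvable, $\alpha\notin S^+$, so $S^-$ is nonempty. The number $\lambda=\sup S^-$ satisfies (a) and (b). It is unique, because a point between two such numbers would fall under both (a) and (b). The last assertion follows from uniqueness. □

The key step is that a cut which leaves one threshold strictly on the retained side preserves all the thresholds.

**Lemma 2.4.** *Let $C$ be a critical cell and $\ell$ a block functional. Let $D=C[\ell\ge s]$ with $s<\lambda(C,\ell)$, or $D=C[\ell\le s]$ with $s>\lambda(C,\ell)$. Then $D$ is a critical cell, and $\lambda(D,m)=\lambda(C,m)$ for every block functional $m$.*

**Proof.** By symmetry, let $D=C[\ell\ge s]$. We may assume $D\ne C$. Then $s\in\ell(C)$, and $D$ is an unsolvable cell by Lemma 2.3(a). So $D$ is critical.

Suppose that the thresholds differ for some $m$. After replacing $m$ by $-m$ if necessary, we can choose $t,t',s'$ with

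$$\lambda(D,m)<t<t'<\lambda(C,m),\qquad s<s'<\lambda(C,\ell).$$

Here $t,t'\in m(C)$ and $s'\in\ell(C)$. By Lemma 2.3(a), some $u$ solves $C[\ell\le s']$ and some $v$ solves $C[m\le t']$. By Lemma 2.1, $\ell(h(u))=s'$ and $m(h(v))=t'$.

If both $m(h(u))<t'$ and $\ell(h(v))<s'$, then Lemma 2.1 gives $A(u,v)>0$ and $A(v,u)>0$, contrary to Lemma 2.2. Hence some $z\in\{u,v\}$ satisfies

$$\ell(h(z))\ge s',\qquad m(h(z))\ge t'.\tag{6}$$

In particular $h(z)\in D$, and therefore $t\in m(D)$. By Lemma 2.3(b) applied to $D$, some $x$ solves the cell

$$E=D[m\ge t]=(C[m\ge t])[\ell\ge s],$$

which contains $h(z)$.

We now apply Lemma 2.1 three times. Since $D$ is unsolvable, $m(h(x))=t$, and (6) gives $A(x,z)>0$. Since $C[m\ge t]$ is unsolvable by Lemma 2.3(a), $\ell(h(x))=s$. Thus $h(x)\in C$ satisfies both $\ell(h(x))<s'$ and $m(h(x))<t'$. So $h(x)$ lies in the cell solved by $z$, whether $z=u$ or $z=v$, and the third application gives $A(z,x)>0$. This contradicts Lemma 2.2. □

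We can now define the exceptional families.

**Definition 2.2.** Let $C$ be a cell, let $y^*\in C$, and put $C_r=\{w\in C:\|w-y^*\|_\infty\le r\}$. We call $\{C_r\}_{r>0}$ an *exceptional family of cells* with center $y^*$ if

(E1) no $C_r$ is solvable;

(E2) $F(x)^{\mathrm T}(h(x)-y^*)\ge0$ whenever $h(x)\in C$ differs from $y^*$ in only one block.

**Theorem 2.1.** *Let $K$ be a product of nonempty closed convex sets, and let $f,g,h:X\to R^n$ be such that $F=f-g+h$ is a weak quasi-$P_*$-map with respect to $h$. Then exactly one of the following holds:*

(a) *every cell in $K$ is solvable;*

(b) *there is an exceptional family of cells.*

*More precisely, every unsolvable cell contains an exceptional family of cells.*

**Proof.** By (E1), (a) and (b) exclude each other. Given an unsolvable cell, choose a critical subcell $C$. Let $e_1,\dots,e_n$ be the coordinate functionals of $R^n$, which are block functionals. Define $y^*\in R^n$ by $e_k(y^*)=\lambda(C,e_k)$ for all $k$.

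For $r>0$, consider the $2n$ constraints

$$e_k(w)\ge e_k(y^*)-r,\qquad e_k(w)\le e_k(y^*)+r\qquad(k=1,\dots,n).\tag{7}$$

By repeated use of Lemma 2.4, imposing any subset of them on $C$ gives a critical cell with the same thresholds as $C$. In particular, each $C_r$ is nonempty and unsolvable. Since $C$ is closed, $y^*\in C$, and (E1) holds. Also $\lambda(C,\ell)=\lambda(C_r,\ell)\in\ell(C_r)$ for all $r>0$. Letting $r\to0$, we get

$$\lambda(C,\ell)=\ell(y^*)\quad\text{for every block functional }\ell.\tag{8}$$

Suppose that (E2) fails. Then there are $x$ and $i$ such that $h(x)\in C$, $h_j(x)=y_j^*$ for $j\ne i$, and

$$c:=\tfrac12F_i(x)^{\mathrm T}(y_i^*-h_i(x))>0.$$

Put $\ell(w)=F_i(x)^{\mathrm T}w_i$ and $t=\ell(h(x))+c=\ell(y^*)-c$. Let $D_r$ be obtained from $C$ by imposing (7) only on the coordinates outside block $i$. This critical cell contains $h(x)$ and $y^*$, so $t\in\ell(D_r)$. By (8), $t<\lambda(D_r,\ell)$. Hence some $z$ solves $D_r[\ell\le t]$.

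Lemma 2.1 gives $A(z,x)>0$ and $\ell(h(z))=t$, that is, $a_i(x,z)=c$. By (4), $a_j(z,x)\ge0$ for all $j$. For $j\ne i$ we have $|a_j(x,z)|\le r\|F_j(x)\|_1$. Therefore (5) yields

$$c\le\theta(x)\,r\,\|F(x)\|_1.$$

Since $x$ and $c$ do not depend on $r$, this is false for small $r$. So (E2) holds. □

For compact $K$, Theorem 2.1 says that NPE has a solution or an exceptional family of cells. Strict feasibility extends this to unbounded $K$.

**Definition 2.3.** A point $\hat x\in X$ is *strictly feasible* if $h(\hat x)\in K$ and $F(\hat x)^{\mathrm T}d>0$ for every nonzero $d$ in the recession cone of $K$.

For such a point and $M>0$, put

$$\gamma=\sup_{w\in K}F(\hat x)^{\mathrm T}(h(\hat x)-w),\qquad L(M)=\{w\in K:F_i(\hat x)^{\mathrm T}(w_i-h_i(\hat x))\le M\text{ for all }i\}.$$

The closed convex sets $L(M)$ and $\{w\in K:F(\hat x)^{\mathrm T}(w-h(\hat x))\le0\}$ contain $h(\hat x)$ and have no nonzero recession direction, so they are compact. Thus $L(M)$ is a cell and $0\le\gamma<\infty$.

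**Theorem 2.2.** *Under the assumptions of Theorem 2.1, let $\hat x$ be strictly feasible and let $M>\theta(\hat x)\gamma$. Then NPE has a solution $x$ with $h(x)\in L(M)$, or $L(M)$ contains an exceptional family of cells.*

**Proof.** If $L(M)$ contains no exceptional family, then some $x$ solves $L(M)$ by Theorem 2.1. Suppose that $x$ does not solve $K$. Then, for some $i$, it does not solve the set $D$ obtained from $L(M)$ by replacing the $i$th factor with $K_i$.

With $\ell(w)=F_i(\hat x)^{\mathrm T}w_i$, we have $L(M)=D[\ell\le\ell(h(\hat x))+M]$. Lemma 2.1 gives $a_i(\hat x,x)=M$ and $A(x,\hat x)>0$. By (4), $a_j(x,\hat x)\ge0$ for all $j$. Hence (5) gives

$$M\le\theta(\hat x)\sum_ja_j(\hat x,x)^-.$$

Define $w\in K$ by $w_j=h_j(x)$ if $a_j(\hat x,x)<0$, and $w_j=h_j(\hat x)$ otherwise. The last sum equals $F(\hat x)^{\mathrm T}(h(\hat x)-w)$, which is at most $\gamma$. This contradicts the choice of $M$. □

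## 3. Solvability of strictly feasible generalized complementarity problems

An exceptional family of cells can be excluded by a condition at its center alone. We give two such conditions. The first is a blockwise version of upper sign continuity [6], required at only one preimage.

**Definition 3.1.** A point $y\in K$ is a *sign-continuity value* if there is $x\in h^{-1}(y)$ with the following property. Whenever $d$ has only one nonzero block, $y+d\in K$ and $F(x)^{\mathrm T}d<0$, there are $t\in(0,1]$ and $z\in X$ such that

$$h(z)=y+td,\qquad F(z)^{\mathrm T}d<0.$$

**Definition 3.2.** Let $X$ be a topological space. A point $y\in K$ is a *stable value* of $h$ relative to $K$ if there is $\varepsilon>0$ such that the equation $h(x)=\psi(x)$ has a solution for every continuous $\psi:X\to K$ with $\sup_x\|\psi(x)-y\|_\infty\le\varepsilon$.

**Theorem 3.1.** *Let $K$ be a product of nonempty closed convex sets, and let $F$ be a weak quasi-$P_*$-map with respect to $h$. Let $\hat x$ be strictly feasible and let $M>\theta(\hat x)\gamma$. Suppose that each $y\in L(M)$ satisfies at least one of the following conditions:*

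(a) *$y$ is a sign-continuity value;*

(b) *$X$ is a topological space, $g-f$ is continuous, and $y$ is a stable value of $h$ relative to $K$.*

*Then NPE has a solution $x$ with $h(x)\in L(M)$.*

**Proof.** Otherwise Theorem 2.2 gives an exceptional family $\{C_r\}$ with center $y^*\in C\subset L(M)$. The cell $C$ is unsolvable, since $C=C_r$ for large $r$.

Suppose that $y^*$ satisfies (a), and let $x$ be the preimage in Definition 3.1. Since $x$ does not solve $C$, there is a vector $d$ with one nonzero block such that $y^*+d\in C$ and $F(x)^{\mathrm T}d<0$. The corresponding $z$ satisfies $h(z)=y^*+td\in C$ and $F(z)^{\mathrm T}(h(z)-y^*)<0$. This contradicts (E2).

Suppose that $y^*$ satisfies (b), with $\varepsilon$ as in Definition 3.2. The map $\psi(x)=\Pi_{C_\varepsilon}(g(x)-f(x))$ is continuous and takes its values in $C_\varepsilon$. Hence $h(x)=\psi(x)$ for some $x$. This $x$ solves $C_\varepsilon$, which contradicts (E1). □

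We now turn to GCP, where $h=g$ and $F=f$.

**Theorem 3.2.** *Let $K$ be a product of closed convex cones, for example $R^n_+$. Let $f,g:R^n\to R^n$ be continuous, and let $f$ be a weak quasi-$P_*$-map with respect to $g$. Assume that $g(\hat x)\in K$ and $f(\hat x)\in\operatorname{int}K^*$ for some $\hat x$. Suppose that each $y\in K$ satisfies at least one of the following conditions:*

(i) *$g$ is open at some $x\in g^{-1}(y)$, in the sense that the image of every neighborhood of $x$ contains a neighborhood of $y$ in $K$;*

(ii) *there is a bounded open set $\Omega$ with $y\notin g(\partial\Omega)$ and $\deg(g,\Omega,y)\ne0$.*

*Then, for every $M>\theta(\hat x)f(\hat x)^{\mathrm T}g(\hat x)$, GCP has a solution $x$ with*

$$f_i(\hat x)^{\mathrm T}(g_i(x)-g_i(\hat x))\le M\qquad(i=1,\dots,p).\tag{9}$$

*For a given $M$, the local condition is needed only at points of the compact set $L(M)$.*

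**Proof.** The point $\hat x$ is strictly feasible, and $\gamma=f(\hat x)^{\mathrm T}g(\hat x)$. We verify the hypothesis of Theorem 3.1.

Assume (i), and let $y+d\in K$ with $f(x)^{\mathrm T}d<0$. The set $U=\{z:f(z)^{\mathrm T}d<0\}$ is a neighborhood of $x$, so $g(U)$ contains $y+td$ for small $t>0$. Thus $y$ is a sign-continuity value.

Assume (ii), and take $0<\varepsilon<\min_{x\in\partial\Omega}\|g(x)-y\|_\infty$. For $\psi$ as in Definition 3.2, the maps $g-y-t(\psi-y)$, $0\le t\le1$, have no zero on $\partial\Omega$. By homotopy invariance of the degree [14], $\deg(g-\psi,\Omega,0)=\deg(g,\Omega,y)\ne0$. So $g-\psi$ has a zero, and $y$ is a stable value. □

**Corollary 3.1** (Zhao and Sun [19, Theorems 3.1 and 3.2]). *Let $f,g:R^n\to R^n$ be continuous, and let $f$ be a quasi-$P_*$-map or a quasi-$P_*^M$-map with respect to $g$. Suppose that $g$ is injective and that bounded subsets of $R^n_+$ have bounded preimages under $g$. If $g(\hat x)\ge0$ and $f(\hat x)>0$ for some $\hat x$, then GCP on $R^n_+$ has a solution.*

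**Proof.** Quasi-$P_*^M$-maps are quasi-$P_*$-maps [19, Section 3], so $f$ is weak quasi-$P_*$. By invariance of domain, $g$ is an open map. Thus $g(R^n)\cap R^n_+$ is nonempty and open in $R^n_+$. It is also closed, by continuity and the assumption on preimages. Hence it equals $R^n_+$, and (i) holds at every $y\ge0$. □

The next consequence concerns discontinuous maps.

**Corollary 3.2.** *Let $K$ be a product of nonempty closed convex sets, let $X=K$ and $g(x)=h(x)=x$, and let $f:K\to R^n$ be a weak quasi-$P_*$-map with a strictly feasible point $\hat x$. Suppose that $t\mapsto f(y+td)^{\mathrm T}d$ has the intermediate value property on $[0,1]$ whenever $y,y+d\in K$ and $d$ has only one nonzero block. Then (2) has a solution in $L(M)$ for every $M>\theta(\hat x)\gamma$.*

*In particular, for $p=n$, a strictly feasible NCP with a weak quasi-$P_*$-map is solvable if each $f_i$ is continuous in $x_i$ when the other variables are fixed.*

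**Proof.** If $f(y)^{\mathrm T}d<0$, the intermediate value property gives $t\in(0,1]$ with $f(y+td)^{\mathrm T}d<0$. So every $y\in K$ is a sign-continuity value, and Theorem 3.1 applies. □

For $p=1$, Definition 2.1 is quasi-monotonicity, and existence in Corollary 3.2 is known [2]. For $p>1$, the map need not be quasi-monotone, and no continuity is imposed in directions involving two or more blocks.

We close with three examples on $K=R_+\times R_+$. The first shows that Theorem 3.2 covers maps $g$ for which the alternative used in [19] is false.

**Example 3.1.** Identify $R^2$ with the complex plane, and put

$$\omega(x)=x_1+\mathrm i(x_2^2-1),\qquad g(x)=c+\omega(x)^2,\qquad c=(10,10).$$

This polynomial map is proper. Its global degree is zero, because $g(x_1,-x_2)=g(x_1,x_2)$. Every $y-c$ has a square root with nonnegative imaginary part, so every $y$ has a preimage with $x_2\ge1$. There $\omega$ is a local diffeomorphism, and squaring is an open map. Hence (i) holds at every $y$, and Theorem 3.2 applies to every continuous, strictly feasible weak quasi-$P_*$-map with respect to this $g$.

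Now consider instead

$$f=(\omega+\mathrm i\sigma)^2,\qquad\sigma=(3-|\omega|)^+.$$

Then $|f-(g-c)|\le2|\omega|\sigma+\sigma^2\le9$. Consequently $f(\hat x)>0$ when $g(\hat x)=(20,20)$, and $f_i(x)<0$ when $g_i(x)=0$. A solution of GCP would therefore have $g(x)>0$ and $f(x)=0$. But $f(x)=0$ forces $\omega(x)=-3\mathrm i/2$, whereas $\operatorname{Im}\omega\ge-1$. So this GCP is strictly feasible and unsolvable.

The differences between any two points satisfy

$$\Delta g_i\,\Delta f_i\ge(\Delta g_i)^2-18|\Delta g_i|\ge-81.$$

Thus $\max_i\Delta g_i\Delta f_i+\min_i\Delta g_i\Delta f_i\ge-162$, and $f$ is a $P(0,162,0)$-map with respect to $g$ in the sense of [19, Definition 3.5].

Moreover, $f(x)^{\mathrm T}(g(x)-g(\hat x))\to\infty$ as $\|x\|\to\infty$. This quantity is nonpositive along any exceptional family (A) with respect to $\hat x$, by [19, Definition 3.1 and (30)]. So there is no such family. Hence neither Corollary 3.1 nor Theorem 3.3 of [19] remains true when injectivity is replaced by (i).

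The second example shows that the local condition in Theorem 3.2 cannot be omitted at a single point, even when $g$ is proper and surjective.

**Example 3.2.** Let $c=(1,1)$ and

$$f(x)=(\cos x_2,\sin x_2),\qquad\rho(x)=x_1^2+\bigl((|x_2|-\pi)^+\bigr)^2,\qquad g(x)=c+\rho(x)f(x).$$

The map $g$ is continuously differentiable, proper and surjective. Each $y\ne c$ has a preimage with $x_1>0$ and $|x_2|\le\pi$, where the Jacobian determinant is $2x_1\rho(x)\ne0$. So (i) holds at every point of $K$ other than $c$.

The map $f$ is monotone with respect to $g$, hence weak quasi-$P_*$, since

$$(f(x)-f(z))^{\mathrm T}(g(x)-g(z))=(\rho(x)+\rho(z))(1-f(x)^{\mathrm T}f(z))\ge0.$$

The point $(0,\pi/4)$ is strictly feasible. However, $f(x)\ge0$ implies $f(x)^{\mathrm T}g(x)\ge f_1(x)+f_2(x)\ge1$, so GCP has no solution.

The last example shows that Corollary 3.2 extends neither to $P(\tau,\alpha,\beta)$-maps nor to $P$-functions in the sense of Moré and Rheinboldt [5].

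**Example 3.3.** Let $\chi$ be the indicator function of $(3/2,\infty)$, and put

$$f_1(x)=x_1-1-\chi(x_2),\qquad f_2(x)=x_2-2+\chi(x_1).$$

Each $f_i$ is affine in $x_i$, and $f(3,3)>0$. Let $d=x-z\ne0$ and $\Delta f=f(x)-f(z)$. If $d_1\ne0$ and $d_1d_2\le0$, then $d_1\Delta f_1\ge d_1^2>0$. Otherwise $d_2\Delta f_2\ge d_2^2>0$. So $f$ is a $P$-function. It is also a $P(0,1/2,0)$-map, because $d_i\Delta f_i\ge d_i^2-|d_i|\ge-1/4$.

Since $f_i(x)<0$ when $x_i=0$, a solution of NCP would be a zero of $f$. A zero would satisfy both $\chi(x_1)=\chi(x_2)$ and $\chi(x_2)=1-\chi(x_1)$, which is impossible.

## 4. Conclusions

For weak quasi-$P_*$-maps on a finite-dimensional product of closed convex sets, solvability on all cells is a local property. If a strictly feasible NPE in this class has no solution, then a family of unsolvable cells shrinks to a point of an explicit compact set, and a blockwise Minty inequality holds there. As a result, the injectivity and properness assumed in the quasi-$P_*$ theorems of Zhao and Sun can be replaced by a condition at each value of $g$ separately. For NCP in this class, continuity of each component in its own variable is enough. The examples show that neither improvement extends to $P(\tau,\alpha,\beta)$-maps.
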